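# Lazy Fillings: Faster Convergence of Parallel Imputation with Smooth Costs and Bounded Delays

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In parallel imputation, $o$ processors hold disjoint sets of missing cells and share the parameters of the dependency models. The existing guarantee for the asynchronous algorithm PCIHMD bounds the squared parameter gradient by $O(K^{-1/2})$ after $K$ updates, assuming bounded gradients. We seek one state at which the parameters and the fillings are both $\varepsilon$-stationary, in mean square over the processors.

Suppose that each processor's cost is jointly $L$-smooth, that the average cost is nonnegative with initial value at most $\Delta$, and that delays are at most $T$. Let $Q=L\Delta/\varepsilon^2\ge1$. Our algorithm reaches such a state in expectation with $O(o+\sqrt o\,Q)$ requests to processors and $O(o+(\sqrt o+T)Q)$ server ticks. If the costs are convex in the fillings, it uses $O(o\sqrt Q+o^{3/4}Q)$ gradient evaluations, all local work included. The standard bound for both requests and evaluations is $O(oQ)$.

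For $Q$ above an absolute constant, these bounds are optimal up to constant factors among randomized zero-respecting algorithms. Without convexity, such algorithms need $\Omega(oQ)$ evaluations.

## 1 INTRODUCTION

The missing values of a multivariate time series can be estimated together with the dependency models that predict them. The algorithm PCIHMD of [1] does this in parallel. Each processor improves its own fillings $x_j$ and sends a possibly stale gradient for the shared parameters $\Phi$.

Let $\Theta$ be the imputation cost and $\Theta_0$ its initial value. Under $L$-smoothness in $\Phi$, a delay bound $T$ and a gradient bound $V$, Proposition 6 of [1] states

$$\frac1K\sum_{\kappa=0}^{K-1}\mathbb E\|\nabla_\Phi\Theta^{(\kappa)}\|^2\le\frac{2\Theta_0}{\eta K}+\eta oLV^2(\eta LT^2+1).\tag{1}$$

The best step size $\eta$ makes this of order $K^{-1/2}$. Proposition 7 of [1] separately bounds the sum of the squared filling gradients met during the run by $\Theta_0/\eta$.

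### 1.1 Challenges

If the fillings are frozen, variance reduction [13, 14] already improves Formula 1. It replaces a sweep over all $o$ processors by about $\sqrt o$ sampled gradients. Moving fillings cause two difficulties.

(1) Only processor $j$ can improve $x_j$, and every change of $\Phi$ may disturb all the fillings. Keeping them stationary therefore appears to need a full sweep per parameter step.

(2) One could minimize the fillings out. Without strong convexity, however, the minimizer may jump when $\Phi$ changes. The reduced costs then lose the smoothness that variance reduction needs.

### 1.2 Contributions

We define *virtual fillings*. They make the progress of a gradient step on every processor at every iteration, but a processor computes them only when it is contacted. In the convex case, one of them is obtained from logarithmically many proximal steps, skipping the intermediate fillings.

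Table 1: Cost of joint $\varepsilon$-stationarity (Definition 1) for jointly smooth costs

| Method | Requests | Gradient evaluations |
|---|---|---|
| Full sweeps, or PAGE [14] on all variables | $O(oQ)$ | $O(oQ)$ |
| This paper, general fillings | $O(o+\sqrt o\,Q)$ | $O(oQ)$ |
| This paper, convex in the fillings | $O(o+\sqrt o\,Q)$ | $O(o\sqrt Q+o^{3/4}Q)$ |

(1) We prove the last two rows of Table 1 in Section 3. In the notation of Formula 1, joint smoothness gives, for a budget of $K\ge C(o+T)$ server ticks,

$$\mathbb E\Big[\tfrac1o\|\nabla_\Phi\Theta\|^2+\|\nabla_x\Theta\|^2\Big]=O\Big(\frac{(\sqrt o+T)L\Theta_0}{K}\Big).\tag{2}$$

Both gradients are taken at the same state, and no gradient bound is needed. One request may involve several local gradient evaluations, so we count evaluations separately.

(2) We show that joint smoothness can be replaced by the hypotheses of [1] plus smoothness in the fillings alone. The price is a factor $O(\log(2+V/\varepsilon))$.

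(3) We prove in Section 4 that all four new entries of Table 1, and the dependence on $T$, are optimal among zero-respecting algorithms once $Q$ exceeds an absolute constant.

## 2 FOUNDATIONS

### 2.1 Problem Statement

Processor $j\in\{1,\dots,o\}$ holds a part of the data. Its missing cells form a vector $x_j$, and its cost is $f_j(x_j,\Phi)$. As in the independent partition of [1], no missing cell is shared by two parts. Write $x=(x_1,\dots,x_o)$ and

$$F(x,\Phi)=\frac{\Theta}{o}=\frac1o\sum_{j=1}^of_j(x_j,\Phi),\qquad \|x\|_o^2=\frac1o\sum_{j=1}^o\|x_j\|^2 .$$

Throughout, $F\ge0$ and $F(x^0,\Phi^0)\le\Delta$. The individual $f_j$ need not be nonnegative or similar to each other. The letters $c,C$ and the $O(\cdot)$ notation involve only absolute constants.

**Definition 1 (Joint stationarity).** Let

$$\Gamma(x,\Phi)=\|\nabla_\Phi F(x,\Phi)\|^2+\frac1o\sum_{j=1}^o\|\nabla_xf_j(x_j,\Phi)\|^2 .$$

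A random state is *jointly $\varepsilon$-stationary* if $\mathbb E\,\Gamma\le\varepsilon^2$.

This measure does not change when every part is duplicated. The expression in brackets in Formula 2 equals $o\Gamma$.

**Definition 2 (Requests and ticks).** In each *tick* the server issues at most one *request*, which names a processor and contains a list of parameter vectors. The processor evaluates gradients of its cost at those parameters and at fillings of its choice, and then replies. Each processor serves its requests in order. Ticks spent waiting are counted.

### 2.2 Assumptions

**Assumption 1.** The following hold for all processors and all arguments.

1. *Smoothness in the parameters.* $\nabla_\Phi f_j(x_j,\cdot)$ is $L$-Lipschitz.
2. *Bounded delay.* A request issued in tick $\kappa$ is answered by the end of tick $\kappa+T$.
3. *Smoothness in the fillings.* $\nabla_xf_j(\cdot,\Phi)$ is $L$-Lipschitz.
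4. *Coupling.* $\|\nabla_\Phi f_j(x_j,\Phi)-\nabla_\Phi f_j(x_j',\Phi)\|\le L\|x_j-x_j'\|+\zeta$.

Assumptions 1.1 and 1.2 correspond to the first two hypotheses of [1]. Assumption 1.3 controls the Taylor remainder that [1] drops when it analyzes the filling steps. If each $f_j$ is jointly $L$-smooth, Assumptions 1.1, 1.3 and 1.4 hold with $\zeta=0$. Assumption 1.4 also follows, with a larger constant, from the gradient bound of [1].

**Lemma 1.** *Suppose that Assumptions 1.1 and 1.3 hold and $\|\nabla_\Phi f_j\|\le V$ everywhere. For every integer $n\ge1$,*

$$\|\nabla_\Phi f_j(x_j,\Phi)-\nabla_\Phi f_j(x_j',\Phi)\|\le\tfrac32nL\|x_j-x'_j\|+2^{1-n}V .$$

The next assumption is needed only for the improved number of evaluations.

**Assumption 2.** Each $f_j(\cdot,\Phi)$ is convex.

Linear dependency models, such as those listed in [1], satisfy Assumption 2, because their residuals are affine in the fillings. Their cost is quartic in $(x,\Phi)$, so a global constant $L$ is an idealization for them, here as in [1].

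## 3 IMPUTATION WITH LAZY FILLINGS

Fix a number of iterations $N$. Let $S=2^H$ be the largest power of two not exceeding $\min\{\sqrt o,N\}$. The multiples of $S$, including $0$, are called *checkpoints*. For $t\ge1$, define its *level* and its *parent* by

$$k(t)=\max\{k\le H:2^k\text{ divides }t\},\qquad p(t)=t-2^{k(t)} .$$

For $0\le k\le H$, set

$$\omega_k=\Big(\frac34\Big)^{H-k},\quad \alpha_k=\frac{2^k(1+\frac45\omega_k)}{L},\quad m_k=\Big\lceil18\sqrt{2^k/\omega_k}\Big\rceil,\quad b_k=\Big\lceil\frac{48\cdot4^k}{\omega_k}\Big\rceil,\quad\gamma_k=\frac{L\omega_k}{40\cdot2^k}.$$

### 3.1 Virtual Fillings

**Definition 3 (Virtual fillings).** Given $\Phi^1,\Phi^2,\dots$, define $x_j^t$ for all $j$ and $t\ge1$ by one of two rules.

- *Rule G (general costs).* Set $x_j^t=x_j^{t-1}-\frac1L\nabla_xf_j(x_j^{t-1},\Phi^t)$.
- *Rule P (under Assumption 2).* Let $k=k(t)$. Starting from $x_j^{p(t)}$, run $m_k$ steps of the accelerated gradient method [19], with step size $1/(2L)$, on

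$$P(u)=f_j(u,\Phi^t)+\frac{\|u-x_j^{p(t)}\|^2}{2\alpha_k}.\tag{3}$$

  The result is $x_j^t$.

For example, if $S=16$, Rule P computes $x_j^{13}$ along the path $x_j^0\to x_j^8\to x_j^{12}\to x_j^{13}$. The other fillings are not needed.

Write $q_j^t=\nabla_xf_j(x_j^{t-1},\Phi^t)$ and $d^t=x^t-x^{p(t)}$, and let

$$D=\sum_{t=1}^N\gamma_{k(t)}\|d^t\|_o^2 .$$

The next lemma is the key step. Under either rule, the decrease in cost pays for the filling gradients at every iteration and for the movement of the fillings at every scale.

**Lemma 2.** *Suppose that Assumption 1.3 holds, together with Assumption 2 if Rule P is used. For every parameter sequence,*

$$\frac1{4L}\sum_{t=1}^N\|q^t\|_o^2+D\le\sum_{t=1}^N\big[F(x^{t-1},\Phi^t)-F(x^t,\Phi^t)\big].$$

### 3.2 Parallel Algorithm

Let $g_j^t=\nabla_\Phi f_j(x_j^t,\Phi^t)$ and $g^t=\frac1o\sum_jg_j^t$.

**Algorithm 1: Lazy parallel imputation**

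*Input:* $x^0$, $\Phi^0$, $L$, $N$ and a rule from Definition 3.

1. Draw $t^*$ uniformly from $\{0,\dots,N-1\}$.
2. For $t=0,\dots,t^*$, execute Lines 3–5.
3. If $t$ is a checkpoint, request $g_j^t$ from every processor and set $v^t=g^t$. Each processor stores $x_j^t$.
4. Otherwise, draw a list $J$ of $b_{k(t)}$ independent uniform indices, issue one request for each, and set
$$v^t=v^{p(t)}+\frac1{b_{k(t)}}\sum_{j\in J}\big(g_j^t-g_j^{p(t)}\big).$$
5. Set $\Phi^{t+1}=\Phi^t-v^t/(2L)$.
6. Ask every processor to compute $x_j^{t^*}$, and return $(x^{t^*},\Phi^{t^*+1})$.

A contacted processor rebuilds the fillings it needs from its last checkpoint. The request supplies the necessary parameter vectors: at most $H+1$ under Rule P and at most $S+1$ under Rule G.

Replies may arrive in any order, but Line 5 waits for the current list. Delays therefore affect the running time and not the iterates. Proposition 7 shows that this waiting loses only a constant factor in the worst case.

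**Lemma 3.** *Under Assumptions 1.1 and 1.4, the iterates, continued up to time $N$, satisfy*

$$\sum_{t=0}^{N-1}\mathbb E\|v^t-g^t\|^2\le\frac52L\,\mathbb ED+\frac1{16}\sum_{t=0}^{N-1}\mathbb E\|v^t\|^2+\frac{N\zeta^2}{16}.$$

### 3.3 Convergence Guarantee

**Proposition 4.** *Suppose that Assumption 1 holds, together with Assumption 2 if Rule P is used. The output of Algorithm 1 satisfies*

$$\mathbb E\,\Gamma\le\frac{8L\Delta}{N}+\frac{\zeta^2}{8}.$$

Counting the work gives the main result.

**Proposition 5.** *Suppose that Assumption 1 holds with $\zeta\le\varepsilon$, and let $Q=L\Delta/\varepsilon^2\ge1$. Use Rule G, or Rule P if Assumption 2 holds. With $N=\lceil16Q\rceil$, Algorithm 1 returns a jointly $\varepsilon$-stationary state using*

$$O(o+\sqrt o\,Q)\ \text{requests}\qquad\text{and}\qquad O\big(o+(\sqrt o+T)Q\big)\ \text{ticks}.$$

*The total number of gradient evaluations is $O(oQ)$ under Rule G, and under Rule P it is*

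$$O\big(o\sqrt Q+o^{3/4}Q\big).$$

*If Assumption 1.4 is replaced by the global bound $\|\nabla_\Phi f_j\|\le V$, the same statements hold after multiplying $L$, and hence $Q$, by $\frac32\lceil\log_2(2+2V/\varepsilon)\rceil$.*

## 4 LOWER BOUNDS

We use the zero-respecting model of [20], adapted to Definition 2.

**Definition 4 (Zero-respecting algorithm).** The algorithm starts at the origin. A coordinate is *discovered* once some evaluated gradient is nonzero in it. Every query and the output must be supported on discovered coordinates. The server may use a parameter coordinate only after a request that discovered it has been answered. All other choices may be adaptive and random.

This class contains gradient methods with momentum, importance sampling or variance reduction, including Algorithm 1 started at the origin.

**Proposition 6.** *Let $o\ge1$ and $Q=L\Delta/\varepsilon^2\ge C$. There are jointly $L$-smooth costs satisfying Assumption 2, with $F\ge0$ and $F(0)\le\Delta$, that have the following property. Every run of a zero-respecting algorithm whose output has $\Gamma<2\varepsilon^2$ uses at least*

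$$c\,(o+\sqrt o\,Q)\ \text{requests}\qquad\text{and}\qquad c\,\big(o\sqrt Q+o^{3/4}Q\big)\ \text{evaluations}.$$

**Proposition 7.** *In the setting of Proposition 6, there is also an instance on which such a run needs $c(T+1)Q$ ticks when all delays equal $T$. If Assumption 2 is dropped, there is an instance on which it needs $c\,oQ$ evaluations.*

By Markov's inequality, an algorithm with $\mathbb E\,\Gamma\le\varepsilon^2$ pays these costs with probability at least $1/2$. Thus Proposition 5 is tight for jointly smooth costs within this algorithm class. The hard instances are abstract costs, and we do not claim that they arise from a time series.

## 5 RELATED WORK

**Asynchronous optimization.** For a single shared variable, the delay term of Formula 1 was sharpened in [2, 3]. Heterogeneous data are treated in [4, 5, 6], and Freya PAGE [7] combines variance reduction with workers of unequal speeds.

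To apply a single-variable method to Definition 1, one concatenates all variables and uses the norm $(\|\Phi\|^2+\|x\|_o^2)^{1/2}$. In this norm the mean-square smoothness constant can be of order $\sqrt o\,L$, so the bound of PAGE [14] becomes $O(oQ)$. For the parameter gradient alone, $O(o+\sqrt o\,Q)$ evaluations are known to suffice [13, 14]. Our gain concerns the two gradients together.

**Shared and private variables.** The closest setting is partial model personalization [8, 9]. Its bounds for both gradients charge at least order $oQ$ client participations. Mishchenko et al. [10] give an asynchronous method under a structural condition that makes the clients' shared optima agree. SPIDER-EM [11] obtains a square-root dependence on $o$ for latent-variable models whose local responses are Lipschitz, a property that convexity alone does not give. We know of no earlier $o^{3/4}$ upper or lower bound for this problem.

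**Techniques.** Line 4 of Algorithm 1 is a known type of estimator. It is the recursive estimator of [12, 13], arranged in nested levels [15] on a binary tree [16]. The parent map is Fenwick's [17]. Geometrically varying regularization was used to make convex gradients small in [18]. Lemma 1 adapts Zygmund's second-difference argument [22].

The hard instance of Proposition 6 combines Nesterov's quadratic chain [21] with gates in the style of [20], and Proposition 7 is a direct consequence of [20]. Our new ingredients are the virtual fillings with Lemma 2, and the coupling of private chains to shared gates.

## 6 CONCLUSION

For smooth costs, stationarity of the fillings need not cost a sweep over all processors per parameter step. At high accuracy, about $\sqrt o$ requests per step suffice, and about $o^{3/4}$ evaluations per step suffice when the costs are convex in the fillings. Both exponents are optimal for zero-respecting algorithms. We leave open the extension of the lower bounds to arbitrary randomized algorithms, and whether the logarithm in the last statement of Proposition 5 is necessary.

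## A PROOFS

### A.1 Proof of Lemma 1

Fix unit vectors $u,w$. Put $G(s,t)=f_j(x_j+tu,\Phi+sw)$ and $\psi(t)=\partial_sG(0,t)$. For $r>0$, Assumptions 1.1 and 1.3 give, respectively,

$$\Big|\psi(t)-\frac{G(r,t)-G(-r,t)}{2r}\Big|\le\frac{Lr}2,\qquad |G(s,2r)-2G(s,r)+G(s,0)|\le Lr^2 .$$

Hence $|\psi(2r)-2\psi(r)+\psi(0)|\le3Lr$. With $E(r)=\psi(r)-\psi(0)$, this reads $|E(r)-\frac12E(2r)|\le\frac32Lr$. Applying it at $r,2r,\dots,2^{n-1}r$ yields

$$|E(r)|\le\tfrac32nLr+2^{-n}|E(2^nr)|\le\tfrac32nLr+2^{1-n}V .$$

Choose $ru=x_j'-x_j$ and maximize over $w$. ∎

### A.2 Proof of Lemma 2

We use two facts here and in A.3. First, $\sum_k\omega_k\le4$. Second, the intervals $(p(t),t]$ belonging to a fixed level are disjoint.

**Rule G.** By Assumption 1.3, the $t$-th term on the right-hand side is at least $\|q^t\|_o^2/(2L)$. By Cauchy–Schwarz,

$$\|d^t\|_o^2\le\frac{2^{k(t)}}{L^2}\sum_{p(t)<s\le t}\|q^s\|_o^2 .$$

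Summing level by level gives $D\le\frac1{10L}\sum_t\|q^t\|_o^2$. The claim follows because $\frac14+\frac1{10}\le\frac12$.

**Rule P.** Fix $j$ and omit it from the notation. Define

$$\beta_k=\frac{2^k(1+\omega_k)}L,\qquad\sigma_k=\frac1L+\sum_{i<k}\beta_i .$$

Since $\sum_{i<k}2^i\omega_i\le2^k\omega_k\sum_{l\ge1}(3/8)^l$, we have $\sigma_k\le2^k(1+\frac35\omega_k)/L$. Using $\omega_k\le1$, we obtain

$$\frac1{2\beta_k}+\gamma_k\le\frac1{2\alpha_k},\qquad\frac1{2\alpha_k}+\gamma_k\le\frac1{2\sigma_k}.\tag{4}$$

Fix $t$, and write $k=k(t)$ and $p=p(t)$. The function $P$ of Formula 3 is $2L$-smooth and $1/\alpha_k$-strongly convex. Let $u^*$ be its minimizer.

By [19, Theorem 4.4], $m$ accelerated steps on a convex $L'$-smooth function, started at distance $r$ from a minimizer, leave an error of at most $2L'r^2/(m+1)^2$. The choice of $m_k$ gives $4L/(m_k+1)^2\le\gamma_k/2$. Thus, for every $u$,

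$$\begin{aligned}
P(x^t)&\le P(u^*)+\frac{\gamma_k}2\|u^*-x^p\|^2\\
&\le P(u)-\frac{\|u-u^*\|^2}{2\alpha_k}+\gamma_k\|u-u^*\|^2+\gamma_k\|u-x^p\|^2\\
&\overset{\text{Formula 4}}{\le}f(u,\Phi^t)+\frac{\|u-x^p\|^2}{2\sigma_k}.
\end{aligned}\tag{5}$$

We take $u=x^{t-1}-q^t/(2L)$. Assumption 1.3 gives

$$f(u,\Phi^t)\le f(x^{t-1},\Phi^t)-\frac3{8L}\|q^t\|^2 .$$

For $0\le i<k$, the time $t-2^i$ has level $i$ and parent $t-2^{i+1}$. Therefore

$$u-x^p=-\frac{q^t}{2L}+\sum_{i<k}d^{\,t-2^i}.$$

Cauchy–Schwarz with the weights $1/L,\beta_0,\dots,\beta_{k-1}$, whose sum is $\sigma_k$, yields

$$\frac{\|u-x^p\|^2}{2\sigma_k}\le\frac{\|q^t\|^2}{8L}+\sum_{i<k}\frac{\|d^{\,t-2^i}\|^2}{2\beta_i}.$$

Insert these two estimates into Formula 5, and bound its left-hand side from below by Formula 4. We get

$$f(x^t,\Phi^t)+\Big(\frac1{2\beta_k}+\gamma_k\Big)\|d^t\|^2+\frac{\|q^t\|^2}{4L}\le f(x^{t-1},\Phi^t)+\sum_{i<k}\frac{\|d^{\,t-2^i}\|^2}{2\beta_i}.$$

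Now sum over $t=1,\dots,N$. Each term $\|d^s\|^2/(2\beta_{k(s)})$ occurs once on the left. It occurs at most once on the right, for $t=s+2^{k(s)}$. These terms can therefore be removed, and averaging over $j$ proves the lemma. ∎

### A.3 Proof of Lemma 3

Let $e^t=v^t-g^t$, which vanishes at checkpoints. At any other time, Line 4 of Algorithm 1 gives $e^t=e^{p(t)}+\nu^t$, where $\nu^t$ is the sample mean of $g_j^t-g_j^{p(t)}$ minus its mean over all $j$.

The virtual fillings $x_j^t$ are deterministic functions of $\Phi^1,\dots,\Phi^t$, whether or not they are ever computed. So all the vectors $g_j^t$, $g_j^{p(t)}$ and $e^{p(t)}$ are determined before the list at time $t$ is drawn. Hence $\nu^t$ has conditional mean zero, and

$$\mathbb E\|e^t\|^2=\mathbb E\|e^{p(t)}\|^2+\mathbb E\|\nu^t\|^2 .\tag{6}$$

Let $s$ have level $k<H$. By Assumptions 1.1 and 1.4,

$$\mathbb E\|\nu^s\|^2\le\frac3{b_k}\,\mathbb E\big[L^2\|d^s\|_o^2+L^2\|\Phi^s-\Phi^{p(s)}\|^2+\zeta^2\big].$$

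By Line 5 and Cauchy–Schwarz,

$$L^2\|\Phi^s-\Phi^{p(s)}\|^2\le\frac{2^k}4\sum_{p(s)\le t<s}\|v^t\|^2 .$$

When Formula 6 is unrolled, $\nu^s$ contributes only at the $2^k$ times in $[s,s+2^k)$. Since $3\cdot2^k/b_k\le\omega_k/(16\cdot2^k)$, its total contribution is at most

$$\frac52L\gamma_k\,\mathbb E\|d^s\|_o^2+\frac{\omega_k}{64}\sum_{p(s)\le t<s}\mathbb E\|v^t\|^2+\frac{\zeta^2}{16}.$$

Sum over $s<N$ and apply the two facts stated at the start of A.2. ∎

### A.4 Proof of Proposition 4

By Assumption 1.1 and Line 5 of Algorithm 1,

$$\begin{aligned}
4L\big[F(x^t,\Phi^t)-F(x^t,\Phi^{t+1})\big]&\ge2\langle g^t,v^t\rangle-\tfrac12\|v^t\|^2\\
&=\|g^t\|^2+\tfrac12\|v^t\|^2-\|e^t\|^2 .
\end{aligned}$$

Sum over $t<N$ and add $4L$ times the inequality of Lemma 2. The cost differences telescope to $F(x^0,\Phi^0)-F(x^N,\Phi^N)\le\Delta$, so

$$\sum_{t=0}^{N-1}\Big(\|g^t\|^2+\tfrac12\|v^t\|^2+\|q^{t+1}\|_o^2\Big)+4LD\le4L\Delta+\sum_{t=0}^{N-1}\|e^t\|^2 .$$

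Take expectations, which are finite because the sample space is finite. By Lemma 3,

$$\sum_{t=0}^{N-1}\mathbb E\Big(\|g^t\|^2+\tfrac7{16}\|v^t\|^2+\|q^{t+1}\|_o^2\Big)\le4L\Delta+\frac{N\zeta^2}{16}.\tag{7}$$

Assumption 1.1 also gives $\|\nabla_\Phi F(x^t,\Phi^{t+1})\|\le\|g^t\|+\frac12\|v^t\|$. Hence

$$\Gamma(x^t,\Phi^{t+1})\le2\|g^t\|^2+\tfrac12\|v^t\|^2+\|q^{t+1}\|_o^2 ,$$

which is at most twice the summand in Formula 7. Averaging over the independent uniform index $t^*$ proves the claim. ∎

### A.5 Proof of Proposition 5

With $N=\lceil16Q\rceil$ and $\zeta\le\varepsilon$, Proposition 4 gives $\mathbb E\,\Gamma\le\varepsilon^2$. We count the work for general $N$, using the identity $2^k/\omega_k=S(2/3)^{H-k}$.

**Requests and ticks.** A block of $S$ iterations contains one checkpoint and $S/2^{k+1}$ times of level $k$ for each $k<H$. It therefore issues

$$o+\sum_{k<H}\frac S{2^{k+1}}b_k\le o+S+24S^2\sum_{l\ge1}\Big(\frac23\Big)^l\le50\,o$$

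requests. There are at most $2N/S$ blocks, and Line 6 adds $o$ requests. Since $S>\frac12\min\{\sqrt o,N\}$, the total is

$$O(oN/S)=O(o+\sqrt o\,N).$$

Each of the at most $N+1$ groups of requests adds at most $T$ waiting ticks. This proves the bound on ticks. Taking $N$ proportional to $K/(\sqrt o+T)$ and $\Delta=\Theta_0/o$ in Proposition 4 gives Formula 2.

**Evaluations under Rule G.** A processor keeps the fillings it has computed since its last checkpoint. Each $x_j^t$ then costs one evaluation at most once, and each request needs at most two more. The total is $O(oN)$.

**Evaluations under Rule P.** The parent path from $t$ back to the stored checkpoint passes through $p(t)$ and uses each level at most once. A request therefore costs at most

$$2+\sum_{k=0}^Hm_k\le H+3+18\sqrt S\sum_{l\ge0}\Big(\frac23\Big)^{l/2}=O(\sqrt S)$$

evaluations. The total is $O(oN/\sqrt S)=O(o\sqrt N+o^{3/4}N)$.

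**Bounded gradients.** Take $n=\lceil\log_2(2+2V/\varepsilon)\rceil$ in Lemma 1. Assumption 1 then holds with $\frac32nL$ in place of $L$ and with $\zeta\le\varepsilon$. ∎

### A.6 Proof of Proposition 6

**Construction.** Let $m,R\ge1$ be integers with $m^4\le o$. The instance has $R$ stages. Stage $s$ has a shared block $y_s\in\mathbb R^o$ and private blocks $x_{j,s}\in\mathbb R^{2m}$. Thus $\Phi=(y_1,\dots,y_R)$ and $x_j=(x_{j,1},\dots,x_{j,R})$.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$. Define the gates

$$a(y)=\chi\Big(\frac1o\sum_{j=1}^o\chi(8y_j)\Big),\qquad a_1=1,\qquad a_s=a(y_{s-1})\quad(s\ge2).$$

Let $h$ be the convex function with $h(0)=0$ and $h'(u)=\max\{-\sqrt m,\min\{u,0\}\}$. It satisfies $0\le h(u)\le\sqrt m\,|u|$. For $\xi\in\mathbb R^{2m}$, put $\xi_{2m+1}=0$ and $\delta_i=\xi_i-\xi_{i+1}$. Define

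$$B_j(\xi,y,a)=h(\xi_1-4m^{3/2}a)+4m^2(1-a)+\frac12\sum_{i=1}^{2m}\delta_i^2-\frac{y_j}{\sqrt m}\sum_{i=m+1}^{2m}\xi_i+\frac{m^2}{2o}\|y\|^2 ,$$

and set $f_j=\sum_{s=1}^RB_j(x_{j,s},y_s,a_s)$. Each $f_j$ is convex in $x_j$. Moreover,

$$-4m^2\le\partial_aB_j\le0.\tag{8}$$

**Smoothness.** The last three terms of $B_j$ form a quadratic whose Hessian has norm at most $6$.

For the first two terms, note that $\|\nabla a\|\le C/\sqrt o$ and $\|\nabla^2a\|\le C/o$. Put $w=\xi_1-4m^{3/2}a(y_{s-1})$. The gradient of these terms in $(\xi_1,y_{s-1})$ is

$$\Big(h'(w),\ -4m^{3/2}\big(h'(w)+\sqrt m\big)\nabla a\Big).$$

Since $m^2\le\sqrt o$, the function $w$ is $O(1)$-Lipschitz and $m^{3/2}\|\nabla a\|=O(1)$. Also, $h'$ is $1$-Lipschitz and $0\le h'+\sqrt m\le\sqrt m$. So this gradient is $O(1)$-Lipschitz. For $s=1$ the gate is constant, and the same conclusion holds.

Within each of the two groups of terms, different stages involve disjoint variables. Hence $f_j$ is jointly $\ell$-smooth for an absolute constant $\ell$.

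**Range of the cost.** For $i>m$ we have $|\xi_i|\le\sqrt m\,\|\delta\|$. Therefore

$$\frac12\|\delta\|^2-\frac{y_j}{\sqrt m}\sum_{i>m}\xi_i\ge\frac12\|\delta\|^2-m|y_j|\,\|\delta\|\ge-\frac{m^2y_j^2}2 .$$

After averaging over $j$, this is offset by the last term of $B_j$. The first two terms are nonnegative, so $F\ge0$. Each stage costs at most $4m^2$ at the origin, so $F(0)\le4m^2R$.

**Large gradients.** Consider a stage $s$ with $a_s=1$ and an index $j$ with $y:=y_{s,j}<\frac1{12}$. Write $\xi=x_{j,s}$, $q=\nabla_\xi f_j$ and $w=\xi_1-4m^{3/2}$. Summing the first $i$ entries of $q$ gives

$$\delta_i=\bar\delta_i+\frac{(i-m)_+\,y}{\sqrt m},\qquad\text{where}\quad\bar\delta_i=-h'(w)+\sum_{l\le i}q_l .$$

Suppose that $\|q\|\le\frac14$. Then $|\sum_{l\le i}q_l|\le\sqrt{2m}/4\le0.36\sqrt m$, and so

$$\xi_1=\sum_{i=1}^{2m}\delta_i\le\Big(2.72+\frac1{12}\Big)m^{3/2}\le3m^{3/2}.$$

It follows that $w\le-\sqrt m$ and $h'(w)=-\sqrt m$. We have shown

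$$\|q\|\le\tfrac14\quad\Longrightarrow\quad\bar\delta_i\ge\tfrac12\sqrt m\ \text{ for all }i.\tag{9}$$

By Formula 8 and the monotonicity of the gate, stage $s+1$, if present, contributes a nonpositive amount to $\partial F/\partial y_{s,j}$. Using $\sum_{i>m}\xi_i=\sum_{l=1}^ml\,\delta_{m+l}$, we find that $\|q\|\le\frac14$ implies

$$o\,\frac{\partial F}{\partial y_{s,j}}\le y\Big(m^2-\frac1m\sum_{l=1}^ml^2\Big)-\frac1{\sqrt m}\sum_{l=1}^ml\,\bar\delta_{m+l}\overset{\text{Formula 9}}{\le}\frac{m^2}{12}-\frac{m^2}4=-\frac{m^2}6 .$$

Here we used that the coefficient of $y$ lies in $[0,m^2]$.

Now assume also that $16m^4\ge o$. Then index $j$ contributes at least $1/(576\,o)$ to $\Gamma$, either through $q$ or through $\partial F/\partial y_{s,j}$.

At any point with $a(y_R)<1$, let $s$ be the first stage with $a(y_s)<1$. Then $a_s=1$, and more than $o/3$ indices satisfy $y_{s,j}<\frac1{12}$. Consequently, when $16m^4\ge o$,

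$$a(y_R)<1\quad\Longrightarrow\quad\Gamma\ge c_0:=\frac1{1728}.\tag{10}$$

**Slow discovery.** Order the requests by their time of issue. Let $t_s$ be the first request after which more than $o/3$ coordinates of $y_s$ are discovered, and put $t_0=0$.

In all requests up to and including $t_s$, the block $y_s$ has at most $o/3$ nonzero entries. So $a(y_s)=0$ and $\nabla a(y_s)=0$. The gradient of $B_j$ in $(\xi,y)$ vanishes at $(0,0,0)$. By induction on the evaluations, no coordinate of a later stage is discovered during these requests.

In the same requests, an undiscovered coordinate $y_{s,j}$ can be discovered only by evaluating $f_j$ at a point where $x_{j,s}$ has a nonzero entry beyond position $m$. Until then, the discovered entries of $x_{j,s}$ lie in a prefix that grows by at most one per evaluation of $f_j$.

Thus requests $t_{s-1}+1,\dots,t_s$ contact more than $o/3$ processors, each of which makes at least $m$ evaluations. A run with fewer than $Ro/3$ requests, or fewer than $Rmo/3$ evaluations, therefore has $a(y_R)=0$ at its output.

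**Scaling.** Replace $f_j(z)$ by $(Lr^2/\ell)f_j(z/r)$, where $(Lr/\ell)^2=2\varepsilon^2/c_0$. The new costs are jointly $L$-smooth, and the bound $\Gamma\ge c_0$ becomes $\Gamma\ge2\varepsilon^2$. The initial cost is at most $\Delta$ provided that

$$m^2R\le W:=\frac{c_0Q}{8\ell}.$$

We choose $C$ so that $W\ge1$, and distinguish two cases.

*Case $W\ge\sqrt o$.* Take $m=\lfloor o^{1/4}\rfloor$ and $R=\lfloor W/m^2\rfloor$. Then $16m^4\ge o$, and Formula 10 applies. A successful run needs at least $Ro/3\ge\sqrt o\,W/6$ requests and $Rmo/3\ge o^{3/4}W/6$ evaluations. In this case $\sqrt o\,W\ge o$ and $o^{3/4}W\ge o\sqrt W$, so the claim follows.

*Case $W<\sqrt o$.* Take $m=\lfloor\sqrt W\rfloor$ and $R=1$. Suppose that a run has fewer than $o/3$ requests or fewer than $mo/3$ evaluations. Then at least $2o/3$ processors make fewer than $m$ evaluations.

For each of them, the output has $y_{1,j}=0$ and $\xi_{2m}=0$, so $\bar\delta_{2m}=0$. Formula 9 gives $\|q\|>\frac14$. Hence $\Gamma\ge\frac1{24}\ge c_0$ before scaling.

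A successful run therefore needs at least $o/3$ requests and $o\sqrt W/6$ evaluations. In this case $o\ge\sqrt o\,W$ and $o\sqrt W\ge o^{3/4}W$, which finishes the proof. ∎

### A.7 Proof of Proposition 7

We use the first-order case of the construction behind [20, Theorem 1]. For $Q\ge C$, it provides an $L$-smooth function $\psi\ge0$ on $\mathbb R^R$, with $R\ge cQ$ and $\psi(0)\le\Delta$, that has two properties.

- If $z$ is supported on the first $i$ coordinates, then $\nabla\psi(z)$ is supported on the first $i+1$.
- If $z_R=0$, then $\|\nabla\psi(z)\|\ge2\varepsilon$.

For the first claim, let $f_j(x_j,\Phi)=\psi(\Phi)$, which satisfies Assumption 2. By induction, the server cannot use coordinate $i$ before the end of tick $i(T+1)$. An output produced before the end of tick $R(T+1)$ thus has $\Gamma\ge4\varepsilon^2$.

For the second claim, let $f_j(x_j,\Phi)=\psi(x_j)$. If a run makes fewer than $oR/2$ evaluations, at least half of the processors make fewer than $R$. Their last coordinates are zero at the output, so $\Gamma\ge2\varepsilon^2$. ∎
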